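# Graph Scattering at Square-Root Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how many layers a graph scattering network needs to convert the energy of every input into permutation-invariant averages, if its filters may be chosen freely. For wavelets on $n$ vertices the worst-case answer is of order $n$. General functional calculus filters are shown to capture all but a fraction $\varepsilon$ of the energy within $\frac\pi4\sqrt n+O(\log\log(4n/\varepsilon))$ layers on every connected graph: once filters may propagate the mean, the modulus acts like the oracle in Grover's search algorithm. For every $\varepsilon$, the optimal worst-case depth is determined up to an additive doubly logarithmic term. For a prescribed filter bank repeated in each layer, the best mean depth obtainable by adjustments at frequency zero is found to be of order $\sqrt n+Hn$, where $H$ measures the frequency selectivity of the bank. Finally, for modulus networks, the speed-up is shown to persist on graphs of bounded degree and to be at most quadratic on every graph.

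## 1 Introduction

Scattering networks [2] alternate fixed filter banks with a pointwise modulus and emit low-pass outputs in each layer. Only finitely many layers can be computed, so the energy left in the network at a given depth is a basic quantity: it is the squared truncation error. In the Euclidean setting this energy decays exponentially for suitable filters and inputs [3, 4], which yields estimates of the necessary depth [4]. In general it may decay arbitrarily slowly [5], although it tends to zero for every Parseval filter bank whose low-pass filter is non-zero at the origin [6].

On a graph with $n$ vertices, Zou and Lerman [7, Proposition 3.3] proved that each wavelet layer after the first multiplies the energy by at most $1-2/n$, and that this generic one-layer estimate is sharp. Exponential decay was extended to further wavelets in [8] and to general feature extractors in [9]. Koke and Kutyniok [1] replaced wavelets by arbitrary functional calculus filters, which may be complex, discontinuous and different in each layer. For tight frames whose filters annihilate constants, their energy theorem gives the factor $1-1/n$. For filters that propagate constants it gives a worse factor, or none. (This is the version proved in Appendix H of [1]. Theorem 4.6 there omits a square and would give $1-1/\sqrt n$, which Theorem 4.1 below rules out.)

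These results estimate one layer at a time, and for global averages as outputs they guarantee only a depth of order $n$. They also suggest that the mean should be extracted completely in every layer, as wavelets and Architecture I of [1] do. The framework of [1] allows a question that, to our knowledge, has not been asked: *how shallow can a scattering network be if its filters are free, and do wavelets attain this depth?*

We show that the optimal depth is of order $\sqrt n$ and that extracting the mean too early is the obstruction. Sections 2 and 3 fix the setting. Section 4 determines the optimal depth, including its leading constant. Section 5 treats networks that repeat one filter bank and establishes a two-sided trade-off between depth and frequency selectivity. Section 6 shows how far the speed-up extends. Proofs are given in the appendices.

Several ideas come from quantum search. The reflection about the mean is Grover's [10], and Brown [12] observed that the wall in Galperin's billiard [11] plays the part of Grover's oracle. Those analyses take place in a plane. For an arbitrary signal, the modulus flips a different set of signs in each layer, and the main task here is to control this non-linear dynamics, also along a branching tree. The bounds of Theorems 4.1(b) and 6.1 adapt the hybrid and angle arguments of [13, 14, 15]. Section 5 has counterparts in critically damped search [16] and in the loss of the speed-up under a faulty oracle [17], and Theorem 6.1 parallels the quadratic relation of [18].

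## 2 Graph Signal Processing

**Node-Signals:** Let $G$ be a connected graph on $n\ge2$ vertices, with symmetric edge weights $a_{uv}\ge0$ and vertex weights $\mu_v>0$. For signals $f,h\in\mathbb C^G$ we set
$$\mathbb Ef=\frac{\sum_v\mu_vf_v}{\sum_v\mu_v},\qquad \langle f,h\rangle=\mathbb E(\bar fh),\qquad \|f\|^2=\langle f,f\rangle .$$
Numbers are identified with constant signals, $1_v$ is the indicator of $v$, and $x_+=\max\{x,0\}$. The size of the graph enters through
$$p=\frac{\min_v\mu_v}{\sum_v\mu_v}\le\frac12,\qquad \alpha=\arcsin\sqrt p .$$
For unit vertex weights, $p=1/n$.

**Functional Calculus Filters:** The shift operator $\Delta$ is a positive multiple of the Laplacian $(\mathcal Lf)_v=\mu_v^{-1}\sum_ua_{uv}(f_v-f_u)$. It is self-adjoint, preserves real signals, and has the constants as its kernel. A function $g$ acts as $g(\Delta)$. If $\delta_0$ denotes the indicator of $\{0\}$, then $\delta_0(\Delta)f=\mathbb Ef$.

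**Hubs:** A vertex $v$ of minimal weight is a **hub** if $1_v-p$ is an eigenvector of $\Delta$. In an unweighted graph, any vertex adjacent to all others is a hub, since then $\mathcal L1_v=n(1_v-1/n)$. Examples are complete graphs, stars and ego networks. The COLLAB and IMDB benchmarks used in [1] were built from ego networks [19].

## 3 Scattering Transforms and Their Depth

We use the networks of [1] with one shift operator and with the identity as connecting operator. Layer $t$ consists of a pointwise non-linearity $\rho_t$, an output generating function $\chi_t$ and finitely many filters $g_{t,j}$. Put $f_\emptyset=f$. For a path $q$ of length $|q|=t-1$, layer $t$ emits $\chi_t(\Delta)\rho_t(f_q)$ and propagates
$$f_{qj}=g_{t,j}(\Delta)\rho_t(f_q).$$
The outputs of the first $N$ layers form the feature vector $\Phi_N(f)$, whose squared norm is the sum of their squared norms. The remaining energy is $W_N(f)=\sum_{|q|=N}\|f_q\|^2$.

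**Classes of Networks:** A network is called

- **non-expansive** if each $\rho_t$ is $1$-Lipschitz with $\rho_t(0)=0$, and $|\chi_t|^2+\sum_j|g_{t,j}|^2\le1$;
- **lossless** if $\rho_t=|\cdot|$ and each frame is tight, that is, $|\chi_t|^2+\sum_j|g_{t,j}|^2=1$;
- **averaging** if each $\chi_t$ is a multiple of $\delta_0$;
- **zero-mean** if $g_{t,j}(0)=0$ for all $t$ and $j$.

Wavelet networks are zero-mean. Architecture I of [1] is zero-mean and averaging. Non-expansive networks satisfy
$$\|\Phi_N(f)\|^2+W_N(f)\le\|f\|^2, \tag{1}$$
with equality in the lossless case.

**Depth:** For $0<\varepsilon<1$, let $D(\varepsilon)$ be the least $N$ for which some non-expansive averaging network on $G$ satisfies
$$\|\Phi_N(f)\|^2\ge(1-\varepsilon)\|f\|^2\qquad\text{for all }f .$$
Let $D_0(\varepsilon)$ be the least such $N$ if the network must also be zero-mean.

The definition excludes two trivial ways of making $W_N$ small. One is to discard energy by scaling the filters down. The other is to output the signal itself, which yields no invariant features. For lossless networks the requirement reads $W_N(f)\le\varepsilon\|f\|^2$.

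## 4 Optimal Depth

We begin with two speed limits, proved in Appendix B. They apply to averaging networks, and to any other network whose output generating functions vanish at the eigenvalue of a hub.

**Theorem 4.1.** *Let $v$ be a hub with eigenvalue $\lambda$, and let $f=1_v/\sqrt p$. Consider a non-expansive network with $\chi_t(\lambda)=0$ for all $t$, and let $N\ge1$.*

*(a) If the network is zero-mean, then $\|\Phi_N(f)\|^2\le1-(1-p)(1-2p)^{2N-2}$. Equality holds if it is also lossless.*

*(b) In general, $\|\Phi_N(f)\|\le\sin((2N-1)\alpha)$ whenever $(2N-1)\alpha\le\pi/2$.*

Part (b) leaves room for a quadratic improvement over part (a). To realize it we use **chains**, by which we mean lossless averaging networks with one filter per layer. Three kinds of layer suffice. Together with the next modulus, they act as follows on a signal $x\ge0$ with mean $m$:

- **Reflection** ($g=1-2\delta_0$, $\chi=0$): $x\mapsto|x-2m|$.
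- **Quarter turn** ($g=1+(i-1)\delta_0$, $\chi=0$): $x\mapsto\sqrt{(x-m)^2+m^2}$.
- **Read-out** ($g=1-\delta_0$, $\chi=\delta_0$): $x\mapsto|x-m|$.

On a concentrated unit signal, each modulus can add an amplitude of order $\sqrt p$ to the mean. If the mean is removed in every layer, the squares of these amplitudes add up. If it is reflected instead, the amplitudes themselves add up. The next result, proved in Appendix C, shows that a single chain exploits this for all signals at once.

**Theorem 4.2.** *The following hold on every connected graph.*

*(a) There is a chain, depending only on $p$ and $\varepsilon$, with $W_N(f)\le\varepsilon\|f\|^2$ for all $f$ at depth*
$$N=\left\lceil\frac{\arccos\sqrt\varepsilon}{2\alpha}\right\rceil+\left\lceil\log_2\log_2\frac4{\min\{p,\varepsilon\}}\right\rceil .$$

*(b) A chain with real filters achieves the same at depth $\lceil\pi/(4\alpha)\rceil+\lceil\log_{4/3}(1/\varepsilon)\rceil$.*

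*(c) There is one infinite chain, independent of the graph and its size, such that*
$$W_N(f)\le4\cdot2^{-2^{N/8}}\,\|f\|^2\qquad\text{for all }f\text{ and all }N\ge2\pi/\sqrt p .$$

Theorem 4.1(b) forces $(2D(\varepsilon)-1)\alpha\ge\arccos\sqrt\varepsilon$. Together with Theorem 4.2(a), this answers our question.

**Corollary 4.3.** *On every graph with a hub,*
$$0\le D(\varepsilon)-\left\lceil\frac{\arccos\sqrt\varepsilon}{2\alpha}\right\rceil\le\left\lceil\log_2\log_2\frac4{\min\{p,\varepsilon\}}\right\rceil .$$
*For such graphs with unit vertex weights, fixed $\varepsilon$ and $n\to\infty$,*
$$D(\varepsilon)=\tfrac12\arccos(\sqrt\varepsilon)\,\sqrt n+O(\log\log n),\qquad D_0(\varepsilon)\ge\left(\tfrac14-o(1)\right)n\ln\tfrac1\varepsilon .$$

For capturing $99\%$ of the energy on an unweighted graph with a hub, Theorems 4.1 and 4.2 give the following depths.

| Vertices | Any zero-mean filters | Optimal filters |
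|---|---|---|
| $10^2$ | at least $115$ | $8$ to $12$ |
| $10^4$ | at least $11\,513$ | $75$ to $78$ |
| $10^6$ | more than $1\,150\,000$ | $736$ to $741$ |

## 5 Repeated Filter Banks

The chains above ignore the edges of the graph. We now ask which filter banks that do use the geometry can be accelerated. Consider a lossless network with the same frame $(\chi,g_1,\dots,g_K)$ in each layer, and define its **mean depth**
$$\tau=\sup_{\|f\|=1}\sum_{N\ge0}W_N(f).$$
For a given signal, the sum is the average layer at which its energy leaves the network.

**Parameters of a Frame:** Multiplying a filter by a constant of modulus one changes no output, so we normalize $w_j:=g_j(0)\ge0$. If $g_j(0)=0$, any phase may be chosen. Set
$$\gamma=|\chi(0)|^2,\qquad \kappa(\lambda)=1-\sum_jw_j|g_j(\lambda)|,\qquad s(\lambda)=\frac{|\chi(\lambda)|^2}{\gamma}+\sum_j(\operatorname{Im}g_j(\lambda))^2 .$$
Here $\gamma$ is the fraction of the energy of the mean extracted per layer. The number $\kappa(\lambda)$ is small when the frequencies $0$ and $\lambda$ are both mostly retained and are split among the branches in similar proportions. A lower bound on $s$ says that each frequency is either extracted or moved out of phase with the mean.

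The following energy estimate is proved in Appendix E.

**Theorem 5.1.** *Suppose that $\gamma>0$, and that $\kappa(\lambda)\le\kappa_*$ and $s(\lambda)\ge s_*>0$ on the spectrum of $\Delta$. Then*
$$\tau\le\max\left\{\frac2{s_*\gamma},\ \frac{80\,\kappa_*}{s_*^2\,p}\right\},\qquad W_N(f)\le e^{1-N/(e\tau)}\|f\|^2 .$$

The converse, proved in Appendix F, only needs an eigenvector with a small negative part. It also covers frames that vary with the layer.

**Theorem 5.2.** *Let $\phi$ be a real unit eigenvector with eigenvalue $\lambda>0$, and suppose $\phi\ge-\beta$ pointwise. Every lossless network with $\chi_t(\lambda)=0$ for all $t$ satisfies*
$$\sqrt{W_N(\phi)}\ge1-2\beta N .$$
*If $\kappa(\lambda)$ has the same value $\kappa>0$ in all layers, then also*
$$\sqrt{W_N(\phi)}\ge1-7\beta\sqrt{N/\kappa},\qquad \sum_{N\ge0}W_N(\phi)\ge\frac{\kappa}{784\,\beta^2}.$$

**The Price of Selectivity:** As in the experiments of [1], take unit vertex weights and $\Delta=\mathcal L/\lambda_{\max}(\mathcal L)$. For $n\ge3$, let $\tau_n$ be the supremum of $\tau$ over all connected edge-weighted graphs on $n$ vertices.

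Let $h_1,\dots,h_K$ be any functions on $(0,1]$ with $\sum_j|h_j|^2=1$. Replacing each $h_j$ by two copies of $h_j/\sqrt2$ does not by itself affect any energy. A **completion** of the bank assigns values at $0$ to these $2K$ filters, and chooses a multiple of $\delta_0$ as $\chi$, so that the frame is tight. The **selectivity** of the bank is
$$H=\frac12\sup_{\lambda,\lambda'\in(0,1]}\sum_j\big(|h_j(\lambda)|-|h_j(\lambda')|\big)^2\in[0,1].$$
Appendix G combines the preceding theorems into a two-sided law.

**Theorem 5.3.** *There is a universal constant $c>0$ with the following properties.*

*(a) For every tight averaging frame, with $\kappa_*=\sup_{[0,1]}\kappa$,*
$$\tau_n\ge c\,(1/\gamma+\kappa_*n)\ge2c\sqrt n .$$
*If $\gamma>0$ and $s\ge s_*>0$ on $[0,1]$, then also $\tau_n\le80s_*^{-2}(1/\gamma+\kappa_*n)$.*

*(b) For every bank $h_1,\dots,h_K$,*
$$\frac c8\,(\sqrt n+Hn)\le\inf_{\text{completions}}\tau_n\le320\,(\sqrt n+Hn).$$

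The bank $(\sin\frac{\pi\lambda}2,\cos\frac{\pi\lambda}2,\sin\pi\lambda,\cos\pi\lambda)/\sqrt2$ underlying [1] has $H\ge1/2$, as one sees by comparing $\lambda\to0$ with $\lambda=1$. No completion improves on the order $n$. Its unitary recombination $(e^{\pm i\pi\lambda/2},e^{\pm i\pi\lambda})/2$ has $H=0$, and so has a completion of mean depth $O(\sqrt n)$.

**Accelerating Wavelets:** Discontinuous filters are not needed for the speed-up. One additional filter suffices, as is also shown in Appendix G.

**Corollary 5.4.** *Let $(\chi_0,h_1,\dots,h_K)$ be a tight zero-mean frame, and put $\gamma=\sqrt p$. The frame with output generating function $\sqrt\gamma\,\chi_0$ and filters*
$$\sqrt\gamma\,h_1,\ \dots,\ \sqrt\gamma\,h_K,\qquad \sqrt{1-\gamma}\,\Big(|\chi_0|+i\sqrt{1-|\chi_0|^2}\Big)$$
*is tight and has $\tau\le80(1-\sqrt p)^{-2}p^{-1/2}$. It is continuous if the original frame is. Every output of layer $t$ of the original network occurs among the new outputs, multiplied by $\gamma^{t/2}$.*

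## 6 Extent of the Speed-Up

Filters adapted to a particular graph may beat the worst-case depths above. Even then, propagating the mean saves at most a square root, as Appendix H shows.

**Theorem 6.1.** *If a lossless averaging network on $G$ captures half of the energy of every signal within $N$ layers, then $D_0(\varepsilon)\le N\lceil16N\ln(1/\varepsilon)\rceil$.*

Conversely, the gap does not depend on vertices of high degree. The next result is proved in Appendix I.

**Theorem 6.2.** *There are $c>0$ and arbitrarily large connected unweighted graphs of maximum degree $4$ with the following property. A lossless averaging network that captures half of the energy of every signal has at least $c\sqrt n/(\ln n)^{1/4}$ layers. If it is zero-mean, it has at least $c\,n/\sqrt{\ln n}$ layers.*

## 7 Discussion

Leaving the wavelet setting reduces the worst-case depth of graph scattering from order $n$ to order $\sqrt n$, and no non-expansive choice of filters or pointwise non-linearities reduces it further. For a repeated bank, the full gain is available precisely when the selectivity is $O(n^{-1/2})$.

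These results concern energy and truncation in the worst case, and make no claim about classification accuracy. The chain of Theorem 4.2(a) is an extremal example whose only non-zero output approximates $\|f\|$. Corollary 5.4 retains all wavelet coefficients, but with small weights. We have not determined whether the doubly logarithmic term in Corollary 4.3 is necessary.

## A Two Elementary Inequalities

The comparison of mean and norm in part (i) also underlies the estimates of [1, 7].

**Lemma A.1.** *Let $x,y\ge0$ be signals and let $c\ge0$ be a number.*

*(i) $\sqrt p\,\mathbb E(xy)\le(\mathbb Ex)\|y\|$. In particular, $\mathbb Ex\ge\sqrt p\,\|x\|$.*

*(ii) $\|(x-c)_+\|\le(\|x\|-c\sqrt p)_+$.*

*Proof.* Part (i) follows from $\sqrt p\max y\le\|y\|$. For (ii), put $z=(x-c)_+$. By (i) and Cauchy–Schwarz,
$$\|z\|^2=\langle z,x\rangle-c\,\mathbb Ez\le\|z\|(\|x\|-c\sqrt p).\qquad\square$$

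## B Proof of Theorem 4.1

The plane spanned by $1$ and $1_v$ is invariant under all filters and all pointwise maps, so it contains every signal in the network. Since $\chi_t(\lambda)=0$, we have $\chi_t(\Delta)h=\chi_t(0)\mathbb Eh$ on this plane.

**Part (a):** The first layer emits energy at most $(\mathbb Ef)^2=p$. For $|q|\ge1$, the signal $f_q$ has mean zero and hence equals $c_q(1_v-p)$ for a number $c_q$. Therefore
$$(\mathbb E|f_q|)^2=4p^2(1-p)^2|c_q|^2=4p(1-p)\|f_q\|^2 .$$
As $|\rho_t(z)|\le|z|$, layer $t+1$ emits at most $4p(1-p)W_t(f)$ for $t\ge1$. By (1),
$$1-\|\Phi_{t+1}(f)\|^2\ge(1-2p)^2\big(1-\|\Phi_t(f)\|^2\big).$$
A lossless zero-mean network has $|\chi_t(0)|=1$, and then every step is an equality.

**Part (b):** The plane has the orthonormal bases $(u,u')$ and $(\phi,1)$, where
$$u=\frac{1_v}{\sqrt p},\qquad u'=\frac{1-1_v}{\sqrt{1-p}},\qquad \phi=\frac{1_v-p}{\sqrt{p(1-p)}} .$$
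They are related by $1=\cos\alpha\,u'+\sin\alpha\,u$ and $u'=\cos\alpha\cdot1-\sin\alpha\,\phi$.

At any stage of the computation, let $(h_q)$ be the current signals and $O$ the energy emitted so far. Then $O+\sum_q\|h_q\|^2\le1$. Define $\xi,\zeta\in[0,\pi/2]$ by
$$\sin^2\xi=O+\sum_q|\langle u',h_q\rangle|^2,\qquad \sin^2\zeta=O+\sum_q|\mathbb Eh_q|^2 .$$

We claim that $|\xi-\zeta|\le\alpha$. To prove $\zeta\le\xi+\alpha$, we may assume $\xi+\alpha\le\pi/2$. Put $b=(\sum_q|\langle u',h_q\rangle|^2)^{1/2}\le\sin\xi$. Since $\sum_q|\langle u,h_q\rangle|^2\le\cos^2\xi$,
$$\sin^2\zeta\le\sin^2\xi-b^2+(b\cos\alpha+\cos\xi\sin\alpha)^2 .$$
The right side increases in $b$ up to $b=\cos\xi\cot\alpha$, which is at least $\sin\xi$. Its value at $b=\sin\xi$ is $\sin^2(\xi+\alpha)$. Exchanging the two bases gives $\xi\le\zeta+\alpha$.

Initially $\xi=0$. A non-linearity does not increase $\xi$, because $|\rho_t(z)|\le|z|$. Filtering and emitting outputs does not increase $\zeta$, because $|\chi_t(0)|^2+\sum_j|g_{t,j}(0)|^2\le1$. Thus $\zeta\le\alpha$ after the first layer, and each further layer adds at most $2\alpha$. Finally, $\|\Phi_N(f)\|\le\sin\zeta$. $\square$

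## C Proof of Theorem 4.2

Reflections reduce the part of a signal that lies above twice its mean. Quarter turns then flatten the rest. Both preserve the norm.

**Lemma C.1.** *Let $x_0\ge0$ be non-zero, and set $m_t=\mathbb Ex_t$ and $x_{t+1}=|x_t-2m_t|$. Put $y_t=(x_t-2m_t)_+$ and $R_t=\|y_t\|/m_t$. Then*
$$\arctan R_t\le\big(\pi/2-(2t+1)\alpha\big)_+ .$$

*Proof.* We first show that
$$m_{t+1}=m_t+2\,\mathbb Ey_t,\qquad y_{t+1}=(y_t-2m_{t+1})_+ . \tag{2}$$
The first identity follows from $x_{t+1}=2m_t-x_t+2y_t$. For the second, note that $x_{t+1}=y_t$ wherever $y_t>0$. Elsewhere $x_{t+1}\le2m_t\le2m_{t+1}$, so both sides vanish.

By (2) and Lemma A.1, we have $m_{t+1}\ge m_t(1+2R_t\sin\alpha)$ and $\|y_{t+1}\|\le(\|y_t\|-2m_{t+1}\sin\alpha)_+$. Hence
$$R_{t+1}\le F(R_t),\qquad F(R)=\left(\frac R{1+2R\sin\alpha}-2\sin\alpha\right)_+ .$$
The function $F$ is non-decreasing on $[0,\infty)$, and $F(0)=0$. Lemma A.1 also gives
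$$R_0\le\frac1{\sin\alpha}-2\sin\alpha=\frac{\cos2\alpha}{\sin\alpha}.$$

Put $r_t=\cos((2t+2)\alpha)/\sin((2t+1)\alpha)$, so that $R_0\le r_0$. The identities
$$\sin((2t+1)\alpha)+2\sin\alpha\cos((2t+2)\alpha)=\sin((2t+3)\alpha),$$
$$\cos((2t+2)\alpha)-2\sin\alpha\sin((2t+3)\alpha)=\cos((2t+4)\alpha)$$
show that $F(r_t)=(r_{t+1})_+$ whenever $(2t+2)\alpha\le\pi/2$. This range includes $t=0$, since $\alpha\le\pi/4$. By induction, $R_t\le r_t\le\cot((2t+1)\alpha)$ throughout the range. At the first index beyond it, $\pi/2<(2t+2)\alpha\le\pi$ and thus $r_t<0$. From then on $R_t=0$. $\square$

Say that $x\ge0$ with mean $m>0$ has **type** $(\eta,R)$ if $x-m=b+y$ for real signals with $\max|b|\le\eta m$ and $\|y\|\le Rm$.

**Lemma C.2.** *A quarter turn maps a signal of type $(\eta,R)$ to one of type $(\eta^2/2,R)$.*

*Proof.* The function $\psi(z)=\sqrt{z^2+m^2}-m$ is $1$-Lipschitz and satisfies $0\le\psi(z)\le z^2/(2m)$. The new signal is $x'=m+\psi(b)+y'$, where $y'=\psi(b+y)-\psi(b)$ obeys $|y'|\le|y|$. Its mean $m'$ is at least $m$, and
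$$x'-m'=\big(\psi(b)-\mathbb E\psi(b)\big)+\big(y'-\mathbb Ey'\big).$$
Since $\psi(b)$ takes values in $[0,\eta^2m/2]$, the first bracket has modulus at most $\eta^2m'/2$. The second has norm at most $\|y\|\le Rm'$. $\square$

Now let $\|f\|=1$, and apply $t$ reflections, $k$ quarter turns and one read-out. With $x_0=|f|$, the decomposition $x_t-m_t=(\min\{x_t,2m_t\}-m_t)+y_t$ shows that $x_t$ has type $(1,R_t)$. The unit signal $x$ that reaches the read-out therefore has type $(\eta_k,R_t)$, where $\eta_k=2^{1-2^k}$.

The remaining energy is $\|x-\mathbb Ex\|^2=\sin^2\omega$, where $\tan\omega=\|x-\mathbb Ex\|/\mathbb Ex\le R_t+\eta_k$. Since $\arctan$ is $1$-Lipschitz,
$$W_{t+k+1}(f)=\sin^2\omega,\qquad 0\le\omega\le\big(\pi/2-(2t+1)\alpha\big)_++\eta_k . \tag{3}$$

**Part (a):** Let $\theta=\arccos\sqrt\varepsilon$. Choose $t=\lceil\theta/(2\alpha)\rceil$ and $k+1=\lceil\log_2\log_2(4/\min\{p,\varepsilon\})\rceil$. Then $(2t+1)\alpha\ge\theta+\alpha$ and
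$$\eta_k\le\min\{\sqrt p,\sqrt\varepsilon\}\le\min\{\alpha,\pi/2-\theta\}.$$
By (3), $\omega\le\pi/2-\theta$, and so $\sin^2\omega\le\varepsilon$.

**Part (b):** After $\lceil\pi/(4\alpha)\rceil$ reflections, Lemma C.1 gives $0\le x\le2m$. Continue with $g=1-\frac32\delta_0$ and $\chi=\frac{\sqrt3}2\delta_0$. If $0\le x\le3m$, then $x'=|x-\frac32m|$ satisfies $x'\le\frac32m$ and $\mathbb Ex'\ge\frac12m$. The condition $x\le3m$ is thus preserved. It implies $\|x\|^2\le3m^2$, so each of these layers emits $\frac34m^2\ge\frac14\|x\|^2$.

**Part (c):** Concatenate blocks $j=1,2,\dots$, where block $j$ consists of $2^j$ reflections, $2^j-1$ quarter turns and one read-out. The first $j$ blocks have $2^{j+2}-4$ layers in total. Given $N\ge2\pi/\sqrt p>8$, choose $j\ge1$ with $2^{j+2}\le N<2^{j+3}$. Then $2^j>N/8\ge\pi/(4\alpha)$. The energy never increases, so (3) applied to block $j$ gives
$$W_N(f)\le\eta_{2^j-1}^2=4\cdot2^{-2^{2^j}}\le4\cdot2^{-2^{N/8}}.\qquad\square$$

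## D The Growth of Means along the Tree

Theorems 5.1 and 5.2 both follow from one estimate. Consider a lossless network, normalized so that $w_{t,j}=g_{t,j}(0)\ge0$, and an input with $\|f\|=1$. We suppress the layer index. Put
$$m_q=\mathbb E|f_q|,\qquad d_{qj}=m_{qj}-w_jm_q .$$
Since $\mathbb Ef_{qj}=w_jm_q$, we have
$$d_{qj}=\mathbb E\big(|f_{qj}|-\operatorname{Re}f_{qj}\big)\ge0 . \tag{4}$$
This is the amount that the modulus adds to the mean.

**Lemma D.1.** *Let $\kappa\ge0$, and let the numbers $z_q\ge0$ satisfy*
$$z_\emptyset=1,\qquad \sum_jz_{qj}^2\le z_q^2,\qquad \sum_jw_jz_{qj}\ge(1-\kappa)z_q .$$
*Then, with $Z=\sum_{|q|<N}z_q^2$,*
$$\sum_{1\le|q|\le N}d_qz_q\le\sqrt{2+4\kappa Z}.$$

*Proof.* We have $d_{qj}m_{qj}\le m_{qj}^2-w_j^2m_q^2$ and $\sum_jw_j^2=1-|\chi(0)|^2$. Summing over the tree and telescoping gives
$$\sum_{1\le|q|\le N}d_qm_q\le\sum_{|q|=N}m_q^2+\sum_{|q|<N}|\chi(0)|^2m_q^2\le W_N(f)+\|\Phi_N(f)\|^2=1 . \tag{5}$$

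Fix $r>0$. Put $v_q=(rz_q-m_q)_+$ and $\tilde m_q=\min\{m_q,rz_q\}$, so that $v_q=rz_q-\tilde m_q$. By convexity of $x\mapsto(x_+)^2$,
$$v_{qj}^2+2d_{qj}v_{qj}\le\big((rz_{qj}-w_jm_q)_+\big)^2\le(rz_{qj}-w_j\tilde m_q)^2 .$$
Summing over $j$ and using the hypotheses, we obtain
$$\sum_j\big(v_{qj}^2+2d_{qj}v_{qj}\big)\le r^2z_q^2+\tilde m_q^2-2(1-\kappa)rz_q\tilde m_q\le v_q^2+2\kappa r^2z_q^2 .$$
Since $v_\emptyset\le r$, telescoping yields
$$2\sum_{1\le|q|\le N}d_qv_q\le r^2(1+2\kappa Z).$$
Combine this with (5) and the inequality $rz_q\le m_q+v_q$:
$$\sum_{1\le|q|\le N}d_qz_q\le\frac1r+\frac r2(1+2\kappa Z).$$
Minimizing over $r$ proves the claim. $\square$

## E Proof of Theorem 5.1

Let $\|f\|=1$. Write $x_q=|f_q|$ and take $z_q=\|f_q\|$, so that $Z=\sum_{t<N}W_t(f)$. Tightness gives $\sum_jz_{qj}^2\le z_q^2$. Since $z_{qj}=\|\,|g_j|(\Delta)x_q\|$, Cauchy–Schwarz gives
$$z_q\sum_jw_jz_{qj}\ge\sum_jw_j\langle x_q,|g_j|(\Delta)x_q\rangle\ge(1-\kappa_*)z_q^2 .$$
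So Lemma D.1 applies with $\kappa=\kappa_*$.

Every complex number $\zeta$ satisfies $(|\zeta|-\operatorname{Re}\zeta)|\zeta|\ge\frac12(\operatorname{Im}\zeta)^2$. By (4) and Lemma A.1(i), for $|q|\ge1$,
$$d_qz_q\ge\sqrt p\;\mathbb E\big[(|f_q|-\operatorname{Re}f_q)|f_q|\big]\ge\frac{\sqrt p}2\|\operatorname{Im}f_q\|^2 .$$
As $\Delta$ and $x_q$ are real, $\operatorname{Im}f_{qj}=(\operatorname{Im}g_j)(\Delta)x_q$. The assumption on $s$ therefore gives
$$\sum_j\|\operatorname{Im}f_{qj}\|^2+\gamma^{-1}\|\chi(\Delta)x_q\|^2\ge s_*z_q^2 .$$
Sum this over $|q|<N$. Using $\|\Phi_N(f)\|\le1$ and Lemma D.1, we find
$$s_*Z-\frac1\gamma\le\frac2{\sqrt p}\sqrt{2+4\kappa_*Z}. \tag{6}$$

Since $0$ lies in the spectrum, $\kappa_*\ge\kappa(0)=\gamma$ and $s_*\le s(0)=1$. Suppose $Z>2/(s_*\gamma)$. Then $\kappa_*Z\ge2$, and (6) implies $s_*Z/2\le2\sqrt{5\kappa_*Z/p}$, that is, $Z\le80\kappa_*/(s_*^2p)$. Letting $N\to\infty$ proves the bound on $\tau$.

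Finally, let $k=\lfloor e\tau\rfloor$, which is positive since $\tau\ge1$. The sequence $W_t(f)$ is non-increasing, so $W_k(f)\le\tau/(k+1)\le1/e$ for every unit signal. The subtree below each path is a copy of the whole network. By homogeneity, $W_{N+k}(f)\le W_N(f)/e$, and hence $W_N(f)\le e^{-\lfloor N/k\rfloor}\le e^{1-N/(e\tau)}$. $\square$

## F Proof of Theorem 5.2

Use the notation of Appendix D with input $f=\phi$. This time define $z_\emptyset=1$ and $z_{qj}=|g_j(\lambda)|z_q$. Since $\chi(\lambda)=0$, we have $\sum_j|g_j(\lambda)|^2=1$, and so $\sum_{|q|=t}z_q^2=1$ for all $t$. Put
$$A_t=\sum_{|q|=t}z_q|\langle\phi,f_q\rangle|,\qquad B_t=\sum_{|q|=t}z_qm_q .$$
Then $A_0=1$. By Cauchy–Schwarz, both $A_t$ and $B_t$ are at most $\sqrt{W_t(\phi)}\le1$.

Because $\phi+\beta\ge0$,
$$\langle\phi,|f_q|\rangle+\beta m_q\ge|\langle\phi+\beta,f_q\rangle|\ge|\langle\phi,f_q\rangle|-\beta m_q .$$
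Moreover $\langle\phi,f_{qj}\rangle=g_j(\lambda)\langle\phi,|f_q|\rangle$. It follows that
$$A_{t+1}=\sum_{|q|=t}z_q\,\big|\langle\phi,|f_q|\rangle\big|\ge A_t-2\beta B_t ,$$
and therefore
$$\sqrt{W_N(\phi)}\ge1-2\beta\sum_{t<N}B_t . \tag{7}$$
Since $B_t\le1$, this proves the first claim.

Now suppose $\kappa(\lambda)=\kappa$ in every layer. Then $\sum_jw_jz_{qj}=(1-\kappa)z_q$, so
$$B_{t+1}=(1-\kappa)B_t+\sum_{|q|=t+1}d_qz_q .$$
Summing over $t<N$ and applying Lemma D.1 with $Z=N$ gives
$$\kappa\sum_{t<N}B_t\le1+\sqrt{2+4\kappa N}.$$
If $\kappa N\ge1$, this shows $\sum_{t<N}B_t\le(1+\sqrt6)\sqrt{N/\kappa}$. If $\kappa N<1$, then $\sum_{t<N}B_t\le N\le\sqrt{N/\kappa}$. As $2(1+\sqrt6)<7$, the second claim follows from (7).

In particular $W_N(\phi)\ge1/4$ for all integers $0\le N\le\kappa/(196\beta^2)$, which gives the last claim. $\square$

## G Proofs of Theorem 5.3 and Corollary 5.4

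**Theorem 5.3(a):** The upper bound is Theorem 5.1. For the lower bound, the constant input has $W_N=(1-\gamma)^N$, so $\tau_n\ge1/\gamma$. We may thus assume $\gamma>0$.

Given $\lambda\in(0,1]$, join one vertex $v$ to all others with weight $\lambda/n$, and join the others pairwise with weight $(1-\lambda/n)/(n-1)$. Then $1_v-1/n$ has eigenvalue $\lambda$, and all mean-zero signals vanishing at $v$ have eigenvalue $1$. Hence $\Delta=\mathcal L$. Theorem 5.2 applies with $\beta^2=1/(n-1)$ and gives
$$\tau_n\ge\kappa(\lambda)(n-1)/784 .$$
By Cauchy–Schwarz, $\kappa(\lambda)\ge1-\sqrt{1-\gamma}\ge\kappa(0)/2$. Therefore $\tau_n\ge\max\{1/\gamma,\ \kappa_*(n-1)/1568\}$, which is the first inequality. The second follows from $\kappa_*\ge\gamma$.

**Theorem 5.3(b):** In any completion, $\sum_j(w_j-|g_j(\lambda)|)^2\le2\kappa(\lambda)$. The triangle inequality gives $H\le4\kappa_*$. By part (a), $\tau_n\ge c\max\{2\sqrt n,Hn/4\}$, which implies the lower bound.

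For the upper bound, let $\gamma=n^{-1/2}$ and $c_j=\sqrt{(1-\gamma)/2}\,|h_j(1)|$. Take $\chi=\sqrt\gamma\,\delta_0$, and give the two copies of $h_j/\sqrt2$ the values $c_j$ and $-ic_j$ at zero. After normalizing phases, these copies equal $h_j/\sqrt2$ and $ih_j/\sqrt2$ on $(0,1]$. For $\lambda>0$ we then have $s(\lambda)=1/2$ and
$$\kappa(\lambda)=1-\sqrt{1-\gamma}\sum_j|h_j(1)||h_j(\lambda)|\le1-(1-\gamma)(1-H)\le\gamma+H .$$
Also $s(0)=1$ and $\kappa(0)=\gamma$. Theorem 5.1 yields $\tau_n\le320(\sqrt n+Hn)$. $\square$

**Corollary 5.4:** The added filter has constant modulus $\sqrt{1-\gamma}$, so the frame is tight. Since $|\chi_0(0)|=1$, this filter is positive at zero, while all other filters vanish there. Thus $\kappa\equiv\gamma$ and
$$s\ge|\chi_0|^2+(1-\gamma)(1-|\chi_0|^2)\ge1-\gamma .$$
Theorem 5.1 gives the bound on $\tau$. By homogeneity of the modulus, the paths that avoid the added filter reproduce the original outputs with the stated factor. $\square$

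## H Proof of Theorem 6.1

Replace each $g_{t,j}$ by $(1-\delta_0)g_{t,j}$ and each $\chi_t$ by $\delta_0$. The new network is lossless, averaging and zero-mean. For a unit input $f$, denote its propagated signals by $\tilde f_q$. The energy it emits in layer $t$ is $o_t^2=\sum_{|q|=t-1}(\mathbb E|\tilde f_q|)^2$. We have
$$f_{qj}-\tilde f_{qj}=g_{t,j}(\Delta)\big(|f_q|-|\tilde f_q|\big)+g_{t,j}(0)\,\mathbb E|\tilde f_q| .$$
Hence the distances $r_t=(\sum_{|q|=t}\|f_q-\tilde f_q\|^2)^{1/2}$ satisfy $r_0=0$ and $r_t\le r_{t-1}+o_t$. With $S=\sum_{t\le N}o_t^2$, this gives $r_N\le\sqrt{NS}$, and so
$$\sqrt{1-S}\le\sqrt{W_N(f)}+r_N\le1/\sqrt2+\sqrt{NS}.$$
If $S<1/(16N)$, the left side would exceed $\sqrt{15}/4>0.96$, while the right side would be less than $1/\sqrt2+1/4<0.96$. The first $N$ layers of the new network therefore capture at least the fraction $1/(16N)$ of the energy of every signal. Repeating them $\lceil16N\ln(1/\varepsilon)\rceil$ times leaves at most the fraction $\varepsilon$. $\square$

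## I Proof of Theorem 6.2

We use the existence of expanders [20]: for some $b>0$, there are arbitrarily large $3$-regular graphs $X$ whose Laplacian $\mathcal L_X$ has second smallest eigenvalue at least $b$. Let $k=|X|$ be large and put $\ell=\lceil\sqrt{\ln k}\,\rceil$. Form $G$ by adding a path with vertices $1,\dots,\ell$ and joining $\ell$ to a vertex $o\in X$. Then $n=k+\ell$, and the maximum degree is $4$. We construct an eigenvector of $\mathcal L$ with a small negative part. Implied constants depend only on $b$.

**Construction:** Put $\omega_*=\pi/(2\ell+1)$. For $\omega\in[\omega_*/2,\omega_*]$ let $\lambda=2-2\cos\omega$. This number is of order $\ell^{-2}$, and in particular at most $b/2$. The numbers $u_i=\cos((i-\frac12)\omega)$ satisfy $u_0=u_1$ and $2u_i-u_{i-1}-u_{i+1}=\lambda u_i$. Summing these equations gives
$$a:=u_\ell-u_{\ell+1}=\lambda\sum_{i=1}^\ell u_i\in(0,\lambda\ell].$$
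Let $r=(\mathcal L_X-\lambda)^{-1}1_o$. Define $\varphi$ to equal $u_i$ at the path vertex $i$, and $ar$ on $X$. Then $\mathcal L\varphi=\lambda\varphi$, provided that $ar_o=u_{\ell+1}$.

The non-zero eigenvalues of $\mathcal L_X$ lie in $[b,6]$. For large $k$, the spectral expansion of $r_o$ therefore gives
$$0<\frac{1-1/k}6-\frac1{\lambda k}\le r_o\le\frac2b .$$
At $\omega=\omega_*$ we have $u_{\ell+1}=0<ar_o$. At $\omega=\omega_*/2$ we have $u_{\ell+1}=1/\sqrt2>ar_o$, since $a=O(1/\ell)$. By continuity, some $\omega$ in between yields an eigenvector.

**The Negative Part:** Write
$$r=-\frac1{\lambda k}+\int_0^\infty e^{\lambda t}\Big(e^{-t\mathcal L_X}1_o-\frac1k\Big)\,dt .$$
By positivity of the heat kernel and the spectral gap, the bracket is pointwise at least $-\min\{1/k,e^{-bt}\}$. Splitting the integral at $t=(\ln k)/b$ gives
$$r\ge-\frac{k^{\lambda/b}}k\Big(\frac1\lambda+\frac1{b-\lambda}\Big)\ge-\frac{2k^{\lambda/b}}{\lambda k}.$$
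Since $\lambda\ln k=O(1)$ and $a\le\lambda\ell$, and since $\varphi\ge0$ on the path, we obtain $\varphi\ge-O(\ell/n)$. On the other hand, $u_i\ge1/\sqrt2$ for $1\le i\le\ell/2$, so $\|\varphi\|^2\ge\lfloor\ell/2\rfloor/(2n)$. Thus $\phi=\varphi/\|\varphi\|$ satisfies $\phi\ge-\beta$ with $\beta=O(\sqrt{\ell/n})$.

By Theorem 5.2, the inequality $W_N(\phi)\le1/2$ requires $2\beta N\ge1-1/\sqrt2$. A zero-mean network has $\kappa(\lambda)=1$ in every layer, and so requires $7\beta\sqrt N\ge1-1/\sqrt2$. These are the two claimed bounds. $\square$
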